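# Fallback Automata as Grammars: A Short Proof That They Accept the Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallback automata are nondeterministic finite automata that can mark a symbol, return to it later, and reread what follows it. Mitropolsky, Ejaz, Shi, Yannakakis and Papadimitriou introduced them to model center-embedding. They showed that, with acceptance at the right end of the input, both the general and the weak version accept exactly the context-free languages. We give a simpler proof. Following what happens to the first cell of the tape yields one recurrence, and both inclusions are read off from it. The proof needs no determinization, no pushdown automaton and no Chomsky–Schützenberger theorem. The only result it assumes is Chomsky normal form.

## 1 Introduction

Why should a device that rereads its input recognize exactly the context-free languages? Mitropolsky et al. (2022) arrived at such a device while studying how a parser made of spiking neurons could resume a sentence after an embedded clause. Their *fallback automaton* (FBA) can mark the symbol under its head and later jump back to the nearest mark. From there it may jump back again, or it may move right and compute on symbols it has already seen. A *weak* FBA never jumps twice in a row, and keeps its state while crossing seen symbols. Their theorem is that both models characterize the context-free languages.

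Their proof treats the two inclusions by unrelated methods. For one, they outline a construction from the Chomsky–Schützenberger theorem. For the other, they first make rereading deterministic. They then simulate the automaton with a stack of state vectors, verify a three-part invariant relating the two machines, and invoke the equivalence of pushdown automata and grammars.

The present proof rests on one question: *does the head ever come back to the first cell?* It can do so at most once. If it does, the input splits as $auv$, where $a$ is the first letter, $u$ is the part read before the return, and $v$ is still untouched. One may think of $a$ as an opening comma, of $u$ as the embedded clause, and of $v$ as the rest of the sentence. The work on $u$ and the work on $v$ are smaller computations of the same kind, just as in a production $A\to aBC$. Between them the head rereads $u$ once, and what it can do there depends only on the word $u$, not on how $u$ was processed. An FBA is therefore a grammar with a finite-state side condition, and the side condition can be absorbed into the nonterminals.

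## 2 Background

### 2.1 Grammars

We write $\varepsilon$ for the empty word. We assume one textbook fact, Chomsky normal form (see Hopcroft and Ullman, 1979): if $L$ is context-free, then $L\setminus\{\varepsilon\}$ is generated by a grammar whose productions have the forms $A\to BC$ and $A\to a$. Here capitals are nonterminals and $a$ is a letter.

Several classical ideas appear below, each with the proof it needs. Indexing nonterminals by an entry state and an exit state comes from the usual conversion of pushdown automata to grammars, and our weak automaton adapts the usual conversion in the other direction. Absorbing finite-state information into nonterminals goes back to Bar-Hillel et al. (1961). Lemma 2 is the quadratic form of the normal form of Greibach (1965). We include its known left-corner proof (Rosenkrantz, 1967; Rosenkrantz and Lewis, 1970), so that no work is left inside that citation.

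### 2.2 Automata That Reread

The closest earlier work is the proof of Mitropolsky et al. (2022), which is the only proof of their theorem that we know of. Their state vectors summarize the effect of rereading a block. Our relation $\rho$ is the nondeterministic form of that summary.

FBAs are also close to the *2-limited automata* of Hibbard (1967), which may rewrite a cell only during the first two visits and which accept exactly the context-free languages. Replacing each jump by a leftward walk turns an FBA into such a machine. One inclusion could thus be quoted from Hibbard, or from the pushdown simulation of Pighizzini and Pisoni (2015), but this would only move the difficulty into a more general theorem.

The Chomsky–Schützenberger representation $L=h(D_k\cap R)$ has likewise been used to construct limited automata (see Pighizzini, 2015). That route stores each bracket on the cells of its image, so it calls for a non-erasing $h$, as provided by Okhotin (2012). None of these results is used here.

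## 3 Fallback Automata

**Definition** (Mitropolsky et al., 2022)**:** An *FBA* $(\Sigma,K,I,F,\Delta)$ consists of a finite alphabet $\Sigma$, a finite set of states $K$, initial and accepting states $I,F\subseteq K$, and a set of rules $\Delta$. Each tape cell holds an input letter and a *type*. The type is $f$ (*fresh*), $s$ (*seen*), or a state, in which case the cell is *marked*.

A rule $(a,\tau,p)\to(q,\sigma)$ may be applied in state $p$ at a cell with letter $a$ and type $\tau$. It changes the state to $q$ and performs the action $\sigma$:

- $\sigma=s$: the cell becomes seen and the head moves right.
- $\sigma=\checkmark$, allowed at fresh cells: the cell is marked with $p$ and the head moves right.
- $\sigma={\leftarrow}$, allowed at fresh and marked cells: the cell becomes seen and the head *falls back* to the nearest marked cell on its left. Such a cell must exist.

A computation on $w$ starts at position 1 with all cells fresh. The word is *accepted* if some computation from a state in $I$ reaches position $|w|+1$ in a state in $F$. Marks may remain on the tape.

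The FBA is *weak* if its rules at seen cells preserve the state and its rules at marked cells all have action $s$.

The original definition leaves implicit that acceptance takes place at the end of the input, although its proof reads it this way. Some such requirement is necessary: if the automaton could accept anywhere, every extension of an accepted word would be accepted.

Let **FBA** and **weak-FBA** be the classes of languages accepted by the two models, and let **CFL** be the class of context-free languages.

**Theorem** (Mitropolsky et al., 2022)**:** **weak-FBA** = **FBA** = **CFL**.

**Proof outline:** Let $W(p,e)$ be the set of words on which the automaton, started in state $p$, can finish with outcome $e$. An outcome is either acceptance or a fallback out of the word in a given state. Lemma 1 expresses membership in these sets in terms of shorter words.

For **CFL** $\subseteq$ **weak-FBA**, we choose the rules so that this recurrence becomes a given grammar in quadratic Greibach form. For **FBA** $\subseteq$ **CFL**, we split each $W(p,e)$ into finitely many parts according to the effect of rereading the word. The cases of the recurrence then become productions. The Appendix contains the complete argument.

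## 4 Discussion

Each complication of a step-by-step simulation has a simple counterpart in the recurrence. A chain of fallbacks needs no loop, because each marked cell accounts for its own link in the chain. A symbol may be reread many times, but each pass belongs to a different mark and is checked in a different production. Nondeterministic rereading needs no preparation, because relations compose just as functions do.

The construction is also smaller. An FBA with $k$ states yields a grammar with $k(k+1)2^{k^2}+1$ nonterminals, whereas determinizing and then forming state vectors gives a stack alphabet doubly exponential in $k$. An exponential cost is unavoidable in converting 2-limited automata to pushdown automata (Pighizzini and Pisoni, 2015). *Is it also unavoidable for fallback automata, which reread in only one direction?* We do not settle this here.

## 5 Appendix

This section proves that **weak-FBA** = **FBA** = **CFL**.

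**Notation:** Fix an FBA. For the analysis, allow a computation to end with a fallback rule that finds no mark to its left. If this step enters state $q$ and leaves no fresh cell, say that the computation *exits*, with *outcome* $q$. A computation that reaches position $|w|+1$ in a state of $F$ has outcome $\top$, a new symbol. For $p\in K$ and $e\in K\cup\{\top\}$, put

$$W(p,e)=\{w\in\Sigma^*:\text{some computation on }w\text{ from state }p\text{ has outcome }e\}.$$

The accepted language is $\bigcup_{p\in I}W(p,\top)$.

Every step preserves two properties: the fresh cells form a suffix of the tape, and no mark lies to the right of the head. In particular, *after an exit all cells are seen.*

Let $\rho(u)\subseteq K\times K$ consist of the pairs $(p,q)$ such that crossing a block of seen cells spelling $u$ can take state $p$ to state $q$. Then $\rho(\varepsilon)$ is the identity and $\rho(uv)=\rho(u)\rho(v)$, where relations are composed from left to right.

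**Lemma 1:** *We have $w\in W(p,e)$ if and only if one of the following holds, for some letter $a$, words $u,v$, and rules of $\Delta$ of the forms shown.*

1. $w=\varepsilon$, $p\in F$ and $e=\top$.
2. $w=a$ and $(a,f,p)\to(e,\leftarrow)$.
3. $w=au$, $(a,f,p)\to(q,s)$ and $u\in W(q,e)$.
4. $w=au$, $(a,f,p)\to(q,\checkmark)$, $u\in W(q,r)$, and either $r=e=\top$ or $(a,p,r)\to(e,\leftarrow)$.
5. $w=auv$, $(a,f,p)\to(q,\checkmark)$, $u\in W(q,r)$, $(a,p,r)\to(r',s)$, and $v\in W(t,e)$ for some $t$ with $(r',t)\in\rho(u)$.

**Proof:** Apart from where a fallback lands, a step depends only on the state and the scanned cell. So when the head enters a block of fresh cells, it behaves until it leaves as if that block were the whole tape.

Consider a computation on $w$ from $p$ with outcome $e$. If $w=\varepsilon$, no step is possible and we have (1). Otherwise look at the first step. If it is a fallback, it must be the exit. No fresh cell remains, so we have (2). If its action is $s$, it leaves no mark, so the rest is a computation on the remaining word with the same outcome. This is (3).

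Suppose the first step marks cell 1 and enters $q$. If the head never returns to cell 1, that mark prevents an exit, and we have (4) with $r=e=\top$. Otherwise let $r$ be the state at the return, and write $w=auv$, where $v$ is the suffix that is then fresh. The steps between marking and return form a computation on $u$ that exits in $r$. Hence $u\in W(q,r)$, and all of $u$ is now seen. The next step is taken at cell 1, and there are two possibilities.

- It is a fallback. Then it must be the exit, so $v=\varepsilon$ and we have (4).
- It moves right in some state $r'$. Seen cells permit only right moves, so the head crosses $u$ and emerges in a state $t$ with $(r',t)\in\rho(u)$. No mark remains, so the rest is a computation on $v$ with outcome $e$. This is (5).

Conversely, in each case, performing the listed steps and computations in the order just described gives a computation on $w$ from $p$ with outcome $e$. $\square$

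**Lemma 2** (quadratic Greibach form)**:** *If $L$ is context-free, then $L\setminus\{\varepsilon\}$ has a grammar whose productions have the forms $A\to a$, $A\to aB$ and $A\to aBC$.*

**Proof:** Take a grammar for $L\setminus\{\varepsilon\}$ in Chomsky normal form, with start symbol $S_0$. For nonterminals $A,B$, let $A/B=\{w\in\Sigma^*:A\Rightarrow^*Bw\}$. Looking at the parent of the leftmost leaf of a derivation tree gives two facts.

- $D\Rightarrow^*w$ if and only if $w=au$ with $u\in D/E$, for some production $E\to a$.
- $w\in A/B$ if and only if either $A=B$ and $w=\varepsilon$, or $w=xv$ with $D\Rightarrow^*x$ and $v\in A/C$, for some production $C\to BD$.

Form a new grammar with start symbol $S$ and productions

$$S\to a\,(S_0/E),\qquad (A/A)\to\varepsilon,\qquad (A/B)\to a\,(D/E)\,(A/C),$$

for all $A$ and all old productions $E\to a$ and $C\to BD$. By the two facts and induction on word length, each symbol $(A/B)$ generates the set $A/B$. Hence $S$ generates $L\setminus\{\varepsilon\}$.

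The symbols deriving $\varepsilon$ are exactly those of the form $(A/A)$. Add all productions obtained by omitting such symbols from right-hand sides, and delete the $\varepsilon$-productions. The language is unchanged and the productions have the required forms. $\square$

**Proof of theorem:** Every weak FBA is an FBA, so two inclusions suffice.

**CFL $\subseteq$ weak-FBA.** Given a context-free $L$, take the grammar of Lemma 2, with nonterminal set $N$ and start symbol $S$. The states are the elements of $N$, a single accepting state $z$, and the pairs $\langle A,D\rangle$ with $A\in N$ and $D\in N\cup\{\top\}$. A pair means "read a word derived from $A$, and finish with outcome $D$." The state $\langle S,\top\rangle$ is initial, and so is $z$ if $\varepsilon\in L$.

The rules at fresh cells are as follows, for every $D$.

| Production | Rule |
|---|---|
| $A\to a$, when $D\neq\top$ | $(a,f,\langle A,D\rangle)\to(D,\leftarrow)$ |
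| $A\to a$, when $D=\top$ | $(a,f,\langle A,D\rangle)\to(z,s)$ |
| $A\to aB$ | $(a,f,\langle A,D\rangle)\to(\langle B,D\rangle,s)$ |
| $A\to aBC$ | $(a,f,\langle A,D\rangle)\to(\langle B,C\rangle,\checkmark)$ |

At marked cells take all rules $(a,\langle A,D\rangle,C)\to(\langle C,D\rangle,s)$ with $C\in N$. At seen cells take all rules $(a,s,q)\to(q,s)$. This FBA is weak, and every $\rho(u)$ is the identity. Since $z$ has no rule at fresh cells, $u\in W(z,e)$ holds exactly when $u=\varepsilon$ and $e=\top$. The following claim therefore shows that the accepted language is $L$.

*Claim: $w\in W(\langle A,D\rangle,e)$ if and only if $e=D$ and $A\Rightarrow^*w$.*

We use induction on $|w|$. Both sides fail for $w=\varepsilon$. For longer words, apply Lemma 1 and sort its cases by the production that supplies the first rule.

- For $A\to a$, case (2) applies if $D\ne\top$ and case (3) if $D=\top$. Either one says that $w=a$ and $e=D$.
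- For $A\to aB$, case (3) says, by induction, that $w=au$ with $B\Rightarrow^*u$ and $e=D$.
- For $A\to aBC$, the condition $u\in W(\langle B,C\rangle,r)$ says, by induction, that $r=C$ and $B\Rightarrow^*u$. Case (4) is impossible, since $C\neq\top$ and no rule falls back from a mark. In case (5) we have $r'=t=\langle C,D\rangle$. By induction again, this case says that $w=auv$ with $B\Rightarrow^*u$, $C\Rightarrow^*v$ and $e=D$.

Together these alternatives say exactly that $e=D$ and $A\Rightarrow^*w$.

**FBA $\subseteq$ CFL.** Given any FBA, take a nonterminal $[p,e,R]$ for every $p\in K$, $e\in K\cup\{\top\}$ and $R\subseteq K\times K$. For all relations $U,V\subseteq K\times K$, transcribe the cases of Lemma 1 as productions.

| Case | Production | Included when |
|---|---|---|
| 1 | $[p,\top,\rho(\varepsilon)]\to\varepsilon$ | $p\in F$ |
| 2 | $[p,e,\rho(a)]\to a$ | $(a,f,p)\to(e,\leftarrow)$ |
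| 3 | $[p,e,\rho(a)U]\to a\,[q,e,U]$ | $(a,f,p)\to(q,s)$ |
| 4 | $[p,e,\rho(a)U]\to a\,[q,r,U]$ | $(a,f,p)\to(q,\checkmark)$, and either $r=e=\top$ or $(a,p,r)\to(e,\leftarrow)$ |
| 5 | $[p,e,\rho(a)UV]\to a\,[q,r,U]\,[t,e,V]$ | $(a,f,p)\to(q,\checkmark)$, $(a,p,r)\to(r',s)$ and $(r',t)\in U$ |

*Claim: $[p,e,R]\Rightarrow^*w$ if and only if $w\in W(p,e)$ and $\rho(w)=R$.*

We again use induction on $|w|$. A right-hand side that contains nonterminals begins with a letter, so in a derivation of $w$ these nonterminals derive shorter words. By induction, $[q,r,U]\Rightarrow^*u$ is equivalent to $u\in W(q,r)$ and $U=\rho(u)$, and likewise for the other nonterminals on the right.

After this substitution, the condition $(r',t)\in U$ reads $(r',t)\in\rho(u)$. The relation on the left is $\rho(w)$, because $\rho$ respects concatenation. Thus $w$ has a derivation from $[p,e,R]$ beginning with a production of row $i$ exactly when case $i$ of Lemma 1 holds and $R=\rho(w)$. The claim follows.

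Finally, add a start symbol $S$ with productions $S\to[p,\top,R]$ for all $p\in I$ and all $R$. This finite grammar generates $\bigcup_{p\in I}W(p,\top)$, the language of the FBA. $\square$

## References

Y. Bar-Hillel, M. Perles and E. Shamir. 1961. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung*, 14.

S. A. Greibach. 1965. A new normal-form theorem for context-free phrase structure grammars. *Journal of the ACM*, 12.

T. N. Hibbard. 1967. A generalization of context-free determinism. *Information and Control*, 11.

J. E. Hopcroft and J. D. Ullman. 1979. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley.

D. Mitropolsky, A. Ejaz, M. Shi, M. Yannakakis and C. H. Papadimitriou. 2022. Center-embedding and constituency in the brain and a new characterization of context-free languages. In *Proceedings of NALOMA III*. arXiv:2206.13217.

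A. Okhotin. 2012. Non-erasing variants of the Chomsky–Schützenberger theorem. In *Developments in Language Theory*, pages 121–129.

G. Pighizzini. 2015. One-tape Turing machine variants and language recognition. *SIGACT News*, September 2015. arXiv:1507.08582.

G. Pighizzini and A. Pisoni. 2015. Limited automata and context-free languages. *Fundamenta Informaticae*, 136.

D. J. Rosenkrantz. 1967. Matrix equations and normal forms for context-free grammars. *Journal of the ACM*, 14.

D. J. Rosenkrantz and P. M. Lewis II. 1970. Deterministic left corner parsing. In *11th Annual Symposium on Switching and Automata Theory*.
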